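# Identifiability of Subsystems from Value Function Slices in Parametric Optimization Based MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parametric optimization based model predictive control (MPC) of a system of systems, each subsystem sends the coordinator a one-dimensional slice of its value function, here called a bid. Bids have been regarded as concealing the local dynamics, costs and constraints. This paper asks how much they conceal, for single-input linear subsystems with a quadratic tracking cost and input bounds.

It is shown that, for every plant order and every horizon, one bid almost always determines the whole local problem, including the predicted free response. If the additive constant of the bid is withheld, finitely many possibilities remain, and no exact one-shot protocol can withhold more. For relaxation plants in steady state the reconstruction is explicit: the curvature jumps of the bid are proportional to the squared sines of the accumulated angles of a lattice realization of the plant. This gives a quadratic-time algorithm that tolerates rounding of the bid.

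## I. Introduction

Generators, storage devices and industrial plants that share a network often have different owners. Their joint operation requires coordination, but an owner may not wish to disclose a unit's model, capacity or current condition.

Novoselnik, Spudić and Baotić [1] proposed a scheme that needs one exchange of messages per sample. Each subsystem solves its MPC problem off-line as a multi-parametric quadratic program [2]. On-line, it fixes its local parameters and reports its optimal cost as a function of one scalar coordination parameter. The coordinator then finds the global optimum in linear time. Privacy is a stated goal of [1], where these scalar functions are said to mask the subsystem matrices, constraints and costs. A similar statement is made about the value function coefficients exchanged in [3].

The statement is plausible. The coordinator sees neither states nor inputs, and it is not told which constraint causes which breakpoint. Moreover, by [1, Theorem 2], every convex piecewise quadratic function on a compact interval is the value function of a separable quadratic program. A bid therefore cannot identify an arbitrary local problem. An MPC problem, however, comes from a time-invariant plant, and the question is whether the bid still conceals it once this is known.

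The closest earlier result is due to Hosseinalizadeh et al. [4], who recover a plant from the cost and constraint matrices of an outsourced MPC problem. Recent results on inverse linear-quadratic control identify costs [5], or costs and dynamics [6], from observed states and inputs. Objective coefficients have been reconstructed experimentally from leaked iterates of a distributed solver [7], and power plants have been re-identified in anonymized bid data [8]. To the best of our knowledge, identification from one scalar slice of the value function, taken at an unknown state, has not been studied.

The main contributions are:

- One bid determines almost every subsystem of a given order. Its derivative alone does so up to finitely many choices.
- For every plant whose impulse and step responses do not vanish on a horizon of length $N$, almost any $N+1$ bids suffice, without knowledge of the order.
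- A closed formula links the curvatures of a bid to the lattice angles of the plant. It yields an $\mathcal O(N^2)$ reconstruction algorithm for relaxation plants in steady state, with an error bound.

Several tools are borrowed. Arguments by algebraic independence are standard in generic rigidity, where the measurements may also be unlabeled [9]. Bounding the number of experiments by a dimension count follows Sontag [10]. The lattice recursion is the rotation form of Schur's algorithm, also known as layer stripping [11], [12]. Recovering a layered system from truncated problems with a constant right-hand side is an idea of Sondhi and Gopinath [13].

Section II defines the problem, and Section III proves identifiability. The algorithm is derived in Section IV and illustrated in Section V. Section VI concludes the paper.

## II. Problem Setup

The coordinator minimizes a sum of bids $J_i(\Theta_i)$, $i=1,\dots,M$, under linear coupling constraints. We consider one subsystem and drop its index. Its dynamics are

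$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_{k+1}+d_k,\qquad k=0,\dots,N-1,$$

where $x_k\in\mathbb R^n$, the input and output are scalar, $CB>0$, and $d\in\mathbb R^N$ is a local disturbance forecast. Its bid is

$$J(\Theta)=\min_{\rho\mu\le u_k\le \mu}\ \sum_{k=0}^{N-1} q(y_k-\Theta)^2+ru_k^2,\qquad \Theta\in\mathbb R,$$

with $q,r,\mu>0$. This is the tracking cost of the generating units in [1, Sec. V], with the output index advanced by one step and without state bounds. The horizon $N$ and the constant $\rho\in\{0,-1\}$ are public. These two values of $\rho$ give the input ranges used in [1] for generators and for storage.

No observer of $J$ can detect the unit in which the input is measured, so we choose it such that $r=q$. Let $g_k=CA^kB$, and let $G$ be the lower triangular Toeplitz matrix with first column $g=(g_0,\dots,g_{N-1})$. With the *free response* $z_k=CA^{k+1}x_0+d_k$,

$$J(\Theta)=q\min_{u\in[\rho\mu,\mu]^N}\ \big(\|Gu+z-\Theta\mathbf 1\|^2+\|u\|^2\big). \tag{1}$$

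The $j$-th column of $G$ is $G_j$, the columns indexed by $S$ form $G_S$, and $c=G^{\mathsf T}\mathbf 1$. Thus $c_j=g_0+\dots+g_{N-1-j}$ is the reversed step response.

### Identification problem

A *model* is a triple $(q,g,\mu)$ with $q,g_0,\mu>0$. It has *order at most $n$* if $g$ has a realization with $n$ states. It is *regular* if no entry of $g$ or $c$ is zero. The task is to determine the model and $z$, that is, all data of (1), from $J$. For $N\ge 2n$ this includes the transfer function of the plant.

A competing explanation of a bid is marked with hats. Its free response $\hat z$ may be any vector in $\mathbb R^N$.

**Remark 1.** The additive constant of $J$ is not needed for coordination, so we also treat the case in which only $J'$ is known. Nothing more can be withheld by a protocol in which each subsystem sends one message, computed from its own data, and the coordinator obtains the exact optimum for every demand $b$. Indeed, the coordinator can invent a second subsystem and impose $\Theta_1+\Theta_2=b$. The optimum satisfies $J'(\Theta_1)=J_2'(b-\Theta_1)$. Both derivatives are increasing bijections of $\mathbb R$, so varying $b$ traces out $J'$. This is the residual function argument of [14].

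### Generic data

A vector is *generic over* a field $\mathbb F\subset\mathbb R$ if its entries satisfy no nonzero polynomial equation with coefficients in $\mathbb F$. For countable $\mathbb F$, almost every vector is generic. Three standard facts are used [15], [16]:

- **(F1)** If $N$ rational equations over $\mathbb F$ in $N$ unknowns have a solution with nonsingular Jacobian, that solution is algebraic over $\mathbb F$.
- **(F2)** A surjective homomorphism between finitely generated domains over $\mathbb F$ is an isomorphism or lowers the transcendence degree.
- **(F3)** A subset of $\mathbb R^N$ defined by polynomial inequalities and real quantifiers is finite if it is countable.

## III. Identifiability

### A. Structure of a bid

Let $u$ be the optimizer in (1), and put $e=\Theta\mathbf 1-z-Gu$ and $p=G^{\mathsf T}e$. The optimality condition is

$$u=\operatorname{sat}(p), \tag{2}$$

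where sat clips each entry to $[\rho\mu,\mu]$.

The optimizer is continuous and piecewise affine in $\Theta$ [2]. Hence finitely many breakpoints divide $\mathbb R$ into *pieces*, the maximal open intervals on which two objects are constant. The first is the *free set* $S$ of inputs strictly between their bounds. The second is the vector $v$ that equals $u$ outside $S$ and zero on $S$.

On a piece, (2) gives $u_S=G_S^{\mathsf T}e$. With

$$W_S=(I+G_SG_S^{\mathsf T})^{-1},\qquad w=\Theta\mathbf 1-z-Gv,$$

it follows that

$$e=W_Sw,\qquad J=q\,(w^{\mathsf T}W_Sw+\|v\|^2). \tag{3}$$

In particular, $J''=2q\kappa_S$, where $\kappa_S=\mathbf 1^{\mathsf T}W_S\mathbf 1$. This is a rational function of $g$ over $\mathbb Q$, and near $g=0$ it has the expansion

$$\kappa_S(g)=N-\sum_{j\in S}c_j^2+\mathcal O(\|g\|^4). \tag{4}$$

**Lemma 1.** *i) Every bid satisfies*

$$q=\lim_{\Theta\to\infty}\frac{J'(\Theta)}{2N\Theta},\qquad \int_{\mathbb R}\Big(N-\frac{J''}{2q}\Big)d\Theta=(1-\rho)\mu\|c\|_1. \tag{5}$$

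*ii) If no $c_j$ is zero, then $S=\emptyset$ on both unbounded pieces, and every input is free on some piece.*

*iii) In that case, $z$ is determined by the model and by $S$ as a function of $\Theta$ on any right half-line on which every input is free somewhere.*

*Proof.* Since $p-\Theta c$ is bounded, an input with $c_j\ne0$ is saturated for large $|\Theta|$, at opposite bounds at the two ends. This proves ii). It also proves i), because $J'=2q\mathbf 1^{\mathsf T}e=2q(N\Theta-\mathbf 1^{\mathsf T}z-c^{\mathsf T}u)$.

For iii), the signs of $c$ give $u$ on the last piece. Integrating $du_S/d\Theta=G_S^{\mathsf T}W_S\mathbf 1$ gives $u$ on the half-line. Wherever $j$ is free, (2) reads $(G^{\mathsf T}z)_j=\Theta c_j-u_j-(G^{\mathsf T}Gu)_j$. These equations determine $z$. ∎

A bid is called *simple* if the free sets of consecutive pieces differ in exactly one index.

**Lemma 2.** *The bid is simple if a) $z$ is generic over $\mathbb Q(g,\mu)$, or b) $d=0$ and $(A,B,C,\mu,x_0)$ is generic over $\mathbb Q$.*

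*Proof.* Suppose that inputs $j<k$ switch at the same breakpoint. Then $p_j$ and $p_k$ both equal bounds there. On an adjacent piece, $p_j=\ell_jw$ with $\ell_j=G_j^{\mathsf T}W_S$. Hence every combination $\ell$ of $\ell_j$ and $\ell_k$ over $\mathbb Q(g)$ with $\ell\mathbf 1=0$ satisfies $\ell z\in\mathbb Q(g,\mu)$. The rows $\ell_j,\ell_k$ are independent, so a nonzero such $\ell$ exists. This contradicts a).

Under b), take $\ell=(\ell_j\mathbf 1)\ell_k-(\ell_k\mathbf 1)\ell_j$. Then $\ell z$ is a linear form in $x_0$ with coefficients rational in $(A,B,C)$. It suffices to show that it is not identically zero. Let $A=\alpha I$, let $x_0=C^{\mathsf T}$ be a unit vector, and let $B=\epsilon x_0$. Then $g_i=\epsilon\alpha^i$, $z_i=\alpha^{i+1}$, and

$$\lim_{\epsilon\to0}\epsilon^{-2}\ell z=-\alpha^{j+1}(1+\mathcal O(\alpha)),$$

which is nonzero for small $\alpha>0$. ∎

For a simple bid of a regular model, let $S_j$ be the free set of the first piece on which input $j$ is free. The preceding piece has free set $S_j\setminus\{j\}$.

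### B. Two subsystems with the same bid

When $z$ is generic, equality of two bids extends to an identity in $z$. This exposes the whole matrices $W_S$.

**Lemma 3.** *Let $(q,g,\mu)$ be regular, let $(\hat q,\hat g,\hat\mu)$ be any model, and let $z$ be generic over $\mathbb F=\mathbb Q(g,\hat g,\mu)$. If $\hat J=J$, then the models coincide and $\hat z=z$.*

*Proof.* By (5), $\hat q=q$ and $\hat\mu=\mu\|c\|_1/\|\hat c\|_1\in\mathbb F$. By Lemma 2, $J$ is simple. In each piece of $J$ choose an interval contained in one piece of $\hat J$, taking it unbounded in the first piece. On these intervals

$$w^{\mathsf T}W_Sw+\|v\|^2=\hat w^{\mathsf T}\hat W_{\hat S}\hat w+\|\hat v\|^2, \tag{6}$$

and both sides agree as polynomials in $\Theta$.

*Step 1: $\hat z$ is an affine function of $z$.* The coefficients of $\Theta$ give

$$\mathbf 1^{\mathsf T}W_S(z+Gv)=\mathbf 1^{\mathsf T}\hat W_{\hat S}(\hat z+\hat G\hat v). \tag{7}$$

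The vectors $W_S\mathbf 1$ occurring here span $\mathbb R^N$. To see this, note that $W_\emptyset\mathbf 1-W_{S_j}\mathbf 1=G\,du/d\Theta$ on the first piece where $j$ is free. There $du_j/d\Theta\ne0$, because $u_j$ is affine and leaves a bound. Inputs that have not yet been free have slope zero. These $N$ slope vectors therefore form a nonsingular triangular system after reordering.

Thus (7) expresses $z$ as an affine function of $\hat z$ over $\mathbb F$. Its matrix is invertible, since otherwise $z$ would satisfy a nontrivial affine equation over $\mathbb F$. Hence $\hat z=Tz+\tau$, with $T$ invertible and $T,\tau$ over $\mathbb F$.

*Step 2: $T$ permutes the columns up to sign.* Substitute $\hat z=Tz+\tau$ in (6). Each power of $\Theta$ gives a polynomial equation for $z$ over $\mathbb F$, so (6) becomes an identity in $(\Theta,z)$. Its terms of degree two give

$$W_S=T^{\mathsf T}\hat W_{\hat S}T,\qquad W_S\mathbf 1=T^{\mathsf T}\hat W_{\hat S}\mathbf 1.$$

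Consequently $T\mathbf 1=\mathbf 1$ and

$$T(I+G_SG_S^{\mathsf T})T^{\mathsf T}=I+\hat G_{\hat S}\hat G_{\hat S}^{\mathsf T}. \tag{8}$$

Subtract (8) for two consecutive pieces between which $j$ enters or leaves $S$. The result is

$$\pm(TG_j)(TG_j)^{\mathsf T}=\hat GD\hat G^{\mathsf T},$$

where the diagonal matrix $D$ has entries in $\{0,\pm1\}$ and records the change of $\hat S$. Since $\hat G$ is invertible, $D$ has exactly one nonzero entry, with the sign on the left. Hence $TG_j=\pm\hat G_{\pi(j)}$ for some index $\pi(j)$.

By independence of the columns, $\pi$ is a well-defined permutation. Moreover, $\pi(j)$ enters or leaves $\hat S$ exactly when $j$ enters or leaves $S$. The first change of every $j$ is an entry, so $\hat S=\emptyset$ on the first piece. There (8) gives $TT^{\mathsf T}=I$.

*Step 3: $T=I$.* We now have $\|G_j\|=\|\hat G_{\pi(j)}\|$. The norms $\|G_j\|$ decrease strictly with $j$ by regularity, and the norms $\|\hat G_j\|$ do not increase. So $\pi$ is the identity, and $T=\hat GEG^{-1}$ for a diagonal sign matrix $E$.

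Being orthogonal and lower triangular, $T$ is diagonal, and $T\mathbf 1=\mathbf 1$ forces $T=I$. Since $g_0,\hat g_0>0$, also $E=I$. Thus $\hat g=g$ and $\hat\mu=\mu$. On the first piece $\hat v=v$, and the terms of (6) that are linear in $z$ give $\tau=0$. ∎

### C. A single bid

Lemma 3 does not cover a competing model chosen to fit the particular $z$. The curvatures rule this out, because they depend on $z$ only through the free sets.

**Theorem 1.** *Let $n,N\ge1$. For almost all $(A,B,C,\mu,x_0,d)$ and every $q>0$, the following hold among all models of order at most $n$ and all free responses.*

*i) Only finitely many have $\hat J'=J'$.*

*ii) Only the true model and free response have $\hat J=J$.*

*Statement i) also holds with $d=0$, for almost all $(A,B,C,\mu,x_0)$.*

*Proof.* Take the listed data generic over $\mathbb Q$. A polynomial over $\mathbb Q$ then vanishes at $g$ only if it vanishes at all impulse responses of order at most $n$. In particular the model is regular. The bid is simple by Lemma 2.

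i) Let $\mathbb K\subset\mathbb Q(g)$ be the field generated by the numbers $\kappa_S(g)$ occurring in the bid. It contains

$$\omega_j(g)=\kappa_{S_j\setminus\{j\}}(g)-\kappa_{S_j}(g),\qquad j=0,\dots,N-1.$$

Fix the sets $S_j$ and regard $\omega$ as a rational map. By (4), $\omega_j=c_j^2+\mathcal O(\|g\|^4)$, and $g\mapsto c$ is linear and invertible. The Jacobian of $\omega$ is therefore nonsingular at the first-order response $(\epsilon,0,\dots,0)$ for small $\epsilon>0$. By genericity it is nonsingular at the true $g$. By (F1), $g$ is algebraic over $\mathbb K$.

Now let $\hat J'=J'$. Then $\hat q=q$, and every generator of $\mathbb K$ equals some $\kappa_{\hat S}(\hat g)$. Hence $\mathbb K\subset\mathbb Q(\hat g)$, and

$$\operatorname{trdeg}\mathbb Q(\hat g)\ge\operatorname{trdeg}\mathbb K=\operatorname{trdeg}\mathbb Q(g).$$

Since $\hat g$ has order at most $n$, the substitution $g\mapsto\hat g$ defines a surjection $\mathbb Q[g]\to\mathbb Q[\hat g]$. By (F2) it is an isomorphism, so $\hat g$ is algebraic over $\mathbb K$. The possible vectors $\hat g$ thus form a countable set, which is finite by (F3).

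For each such $\hat g$, (5) fixes $\hat\mu$. At the first-order response $(\epsilon3^k)_k$ with small $\epsilon$, all $c_j$ are nonzero. By (4), all $2^N$ numbers $\kappa_S$ are distinct there, because each $c_j^2$ exceeds the sum of the smaller ones. Genericity and the isomorphism transfer both properties to $\hat g$. The curvature of the bid therefore identifies $\hat S$ on every piece, and Lemma 1 iii) fixes $\hat z$.

ii) The forecast makes $z$ generic over $\mathbb Q(g,\mu)$. By the proof of i), $\mathbb Q(g,\hat g,\mu)$ is algebraic over this field, so $z$ is generic over it too. Lemma 3 applies. ∎

### D. Several bids and aggregated bids

With several samples, the plant need not be generic and its order need not be known.

**Theorem 2.** *Fix any regular model. For almost all free responses $z^{(0)},\dots,z^{(N)}$, the corresponding $N+1$ bids determine the model and these free responses, among models of every order.*

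*Proof.* Take all $N(N+1)$ entries jointly generic over $\mathbb F_0=\mathbb Q(g,\mu)$, and let a competing model reproduce the bids. Suppose that no $z^{(i)}$ is generic over $\mathbb F_0(\hat g)$. Then $\hat g$ and all the $z^{(i)}$ together have transcendence degree at most $N+(N+1)(N-1)<N(N+1)$ over $\mathbb F_0$, a contradiction.

So Lemma 3 applies to one of the bids, and the models coincide. It then applies to every bid. ∎

With the single coupling constraint $\sum_i\Theta_i=b$, the optimal price can be found from the aggregate supply curve $\Sigma(\lambda)=\sum_i(J_i')^{-1}(\lambda)$. One might therefore disclose only this sum.

**Corollary 1.** *Let $N\ge2$ and let the weights $q_i$ be public. For almost all data of $M$ subsystems with $n$ states, only finitely many $M$-tuples of impulse responses of order at most $n$ are consistent with $\Sigma$.*

*Proof.* Take the data generic over $\mathbb Q(q_1,\dots,q_M)$. At a breakpoint of one subsystem, $\ell_jw$ equals a bound and $2q\mathbf 1^{\mathsf T}W_Sw=\lambda$. These equations have independent linear parts in $z$, because $G_j$ is not parallel to $\mathbf 1$. If two subsystems had breakpoints at the same price, eliminating $\Theta_1,\Theta_2,\lambda$ from the four equations would give a nontrivial affine relation between their free responses. This contradicts genericity.

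The slopes of $\Sigma$ are sums of terms $1/(2q\kappa_S)$, one per subsystem, and only one term changes at a time. The field generated by the slopes and weights thus contains, for every subsystem and every $j$,

$$1/\kappa_{S_j}-1/\kappa_{S_j\setminus\{j\}}=c_j^2/N^2+\mathcal O(\|g\|^4).$$

The first two paragraphs of the proof of Theorem 1 i) now apply to the tuple of impulse responses, over $\mathbb Q(q_1,\dots,q_M)$, with these functions in place of $\omega_j$. ∎

## IV. Efficient Reconstruction Algorithm

### A. Curvatures and lattice angles

Start from the power series $f_0(\zeta)=\sum_kg_k\zeta^k$, and define angles $\psi_k\in(-\pi/2,\pi/2)$ by the Schur recursion

$$\tan\psi_k=f_k(0),\qquad f_{k+1}=\frac1\zeta\cdot\frac{f_k\cos\psi_k-\sin\psi_k}{\cos\psi_k+f_k\sin\psi_k}. \tag{9}$$

Put $\Psi_k=\psi_0+\dots+\psi_k$ and $\Psi_{-1}=0$. Let $F_L=\{N-L,\dots,N-1\}$ denote the last $L$ inputs.

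**Theorem 3.** *For every model and $L=0,\dots,N$,*

$$\kappa_{F_L}=N-\sum_{k=0}^{L-1}\sin^2\Psi_k. \tag{10}$$

*Proof.* Define

$$\delta_L(f,\Psi)=\min_X\ \sum_{i=0}^{L-1}(X_i-\sin\Psi)^2+(Y_i-\cos\Psi)^2,$$

where $X$ ranges over real power series and $Y=fX$. We have $\kappa_S=\min_{u}\|G_Su-\mathbf 1\|^2+\|u\|^2$, and the inputs in $F_L$ do not affect the first $N-L$ outputs. Time invariance thus gives $\kappa_{F_L}=N-L+\delta_L(f_0,0)$.

For $Y=f_kX$, rotate every pair $(X_i,Y_i)$ by the same angle:

$$X^+=X\cos\psi_k+Y\sin\psi_k,\qquad \zeta Y^+=Y\cos\psi_k-X\sin\psi_k. \tag{11}$$

By (9), $Y^+=f_{k+1}X^+$. The series $X^+$ is again arbitrary, because $\cos\psi_k+f_k\sin\psi_k$ has constant term $1/\cos\psi_k$. The rotation maps the target $(\sin\Psi_{k-1},\cos\Psi_{k-1})$ to $(\sin\Psi_k,\cos\Psi_k)$. The sum defining $\delta_L(f_k,\Psi_{k-1})$ therefore equals

$$\cos^2\Psi_k+\sum_{i=0}^{L-1}(X_i^+-\sin\Psi_k)^2+\sum_{i=0}^{L-2}(Y_i^+-\cos\Psi_k)^2.$$

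The coefficient $X^+_{L-1}$ occurs in only one term, which can be made zero. Hence

$$\delta_L(f_k,\Psi_{k-1})=\cos^2\Psi_k+\delta_{L-1}(f_{k+1},\Psi_k).$$

Iterating gives $\delta_L(f_0,0)=\sum_{k<L}\cos^2\Psi_k$, which proves (10). ∎

### B. Relaxation plants in steady state

To use (10), the coordinator needs the sets $F_L$ to occur at known positions in the bid. This happens for *relaxation plants* [17], whose impulse responses are

$$g_k=\sum_{s=1}^n\gamma_s\alpha_s^k,\qquad \gamma_s>0,\quad 0<\alpha_s\le1.$$

They comprise first-order lags, integrators and their parallel connections. A subsystem is *in steady state* if some constant input $u^\circ\in[0,\mu)$ would keep its output at a constant $y^\circ$, that is, if $z+u^\circ G\mathbf 1=y^\circ\mathbf 1$.

**Theorem 4.** *For a relaxation plant in steady state:*

*i) the last $N+1$ pieces of the bid have free sets $F_N,\dots,F_0$, from left to right;*

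*ii) $0<\Psi_k<\pi/2$ for $k=0,\dots,N-1$.*

The proof is given in the Appendix. Theorems 3 and 4 lead to the following procedure.

---

**Algorithm 1** Lattice reconstruction

**Require:** the values $h_0,\dots,h_N$ of $J''$ on the last $N+1$ pieces, from right to left

**Ensure:** $q$ and $g$

1. $q\leftarrow h_0/(2N)$, $\ \Psi_{-1}\leftarrow0$
2. **for** $k=0,\dots,N-1$: $\ \Psi_k\leftarrow\arcsin\sqrt{(h_k-h_{k+1})/(2q)}$, $\ \psi_k\leftarrow\Psi_k-\Psi_{k-1}$
3. $(X,Y)\leftarrow(1,0)$
4. **for** $k=N-1,\dots,0$: $\ (X,Y)\leftarrow(X\cos\psi_k-\zeta Y\sin\psi_k,\ X\sin\psi_k+\zeta Y\cos\psi_k)$
5. **return** $q$ and the first $N$ coefficients of $Y/X$

---

**Proposition 1.** *For every relaxation plant in steady state, Algorithm 1 returns $q$ and $g$ in $\mathcal O(N^2)$ operations. Lemma 1 then gives $\mu$ and $z$.*

*Proof.* By Theorems 3 and 4, $h_k-h_{k+1}=2q\sin^2\Psi_k>0$. The pieces are thus visible in $J''$, and line 2 returns the true angles. Line 4 inverts (9), with $f_N$ replaced by zero. Changing $f_{k+1}$ by $\mathcal O(\zeta^m)$ changes $f_k$ by $\mathcal O(\zeta^{m+1})$, so $Y/X=f_0+\mathcal O(\zeta^N)$. Lines 4 and 5 each consist of $N$ steps of cost $\mathcal O(N)$. ∎

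This result needs no genericity, no forecast, no additive constant and no bound on the order.

### C. Rounded bids

Two plants are compared through their graphs $\{(u,Gu)\}\subset\mathbb R^{2N}$. Their *gap* is the largest distance from a unit vector in one graph to the other graph.

**Proposition 2.** *Let two models have all angles $\Psi_k,\hat\Psi_k$ in $[0,\pi/2]$. If their normalized jumps $\sin^2\Psi_k$ and $\sin^2\hat\Psi_k$ differ by at most $\eta$ for every $k<N$, their gap is at most $\pi N\sqrt\eta$.*

*Proof.* For $a,b\in[0,\pi/2]$,

$$|\sin^2a-\sin^2b|=\sin|a-b|\,\sin(a+b)\ge\sin^2|a-b|\ge(2|a-b|/\pi)^2.$$

Hence $|\psi_k-\hat\psi_k|\le\pi\sqrt\eta$.

Apply (11) successively for $k=0,\dots,N-1$. Step $k$ rotates, by the angle $\psi_k$, the planes formed by input coordinate $i$ and output coordinate $i+k$, for $i<N-k$. The product $O$ of these steps is orthogonal and maps the graph onto $\mathbb R^N\times\{0\}$. The gap is therefore at most $\|O-\hat O\|\le\sum_k|\psi_k-\hat\psi_k|$. ∎

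Thus $\mathcal O(\log(N/\varepsilon))$ digits of each normalized jump determine a relaxation plant to within gap $\varepsilon$.

## V. Illustrative Example

Consider the lag $x_{k+1}=x_k/2+u_k$, $y_k=x_{k+1}$, at rest, with $N=3$, $q=r=1$ and $0\le u_k\le1$. Its bid has five pieces:

| Piece | $(-\infty,0)$ | $(0,\frac{145}{88})$ | $(\frac{145}{88},\frac{43}{20})$ | $(\frac{43}{20},\frac{11}{4})$ | $(\frac{11}{4},\infty)$ |
|---|---|---|---|---|---|
| $J''/2$ | $3$ | $\frac{142}{145}$ | $\frac{30}{17}$ | $\frac52$ | $3$ |

The last piece gives $q=1$. Read from the right, the jumps are $1/2$, $25/34$ and $1936/2465$. Hence $\tan\Psi_k=1,\ 5/3,\ 44/23$ and $\tan\psi_k=1,\ 1/4,\ 1/17$. Algorithm 1 returns

$$\frac YX=\frac{34+8\zeta+2\zeta^2}{34-9\zeta-2\zeta^2}=1+\frac\zeta2+\frac{\zeta^2}4+\mathcal O(\zeta^3),$$

which is the impulse response of the plant. The integral in (5) equals $17/4=\|c\|_1$, so $\mu=1$.

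## VI. Conclusion

For input-constrained tracking subsystems, a value function slice does not mask the local problem. One bid almost always determines that problem, and its derivative, which any exact one-shot protocol must disclose, leaves finitely many possibilities. The leak is caused by the constraints. Without them the bid is a single parabola, whereas with them every input contributes its own curvature jump.

Uniqueness in Theorem 1 uses both the additive constant and a generic forecast. Whether it holds in general without them remains open. The results of Section III assume exact data, and an efficient, robust reconstruction has been proved only for relaxation plants in steady state. State constraints and multi-input plants have not been treated.

## Appendix

This appendix proves Theorem 4. The signs of the coefficients in Lemma 4 are classical [18]. The sign pattern of $KK^{\mathsf T}$ is a discrete counterpart of an observation of Vigon on Wiener–Hopf factors [19].

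**Lemma 4.** *For a relaxation plant, $1/f_0(\zeta)=t_0-\sum_{l\ge1}t_l\zeta^l$, where*

$$t_1>t_2\ge t_3\ge\dots\ge0,\qquad \sum_{l\ge1}t_l\le t_0.$$

*With $K=G^{-1}$ and $H=KK^{\mathsf T}$, one has $K\mathbf 1\ge0$ and $H\mathbf 1\ge0$. Every leading principal submatrix of $H$, plus any nonnegative diagonal matrix, has an entrywise positive inverse.*

*Proof.* Take the $\alpha_s$ distinct. The function $f_0=\sum_s\gamma_s/(1-\alpha_s\zeta)$ has positive derivative on the real axis away from its poles $1/\alpha_s\ge1$. It thus has a simple zero between any two consecutive poles, and these are all its zeros. The residues of $1/f_0$ there are positive. At infinity, $1/f_0$ is asymptotic to a negative multiple of $\zeta$. Hence

$$\frac1{f_0}=\text{const}-\sigma_0\zeta-\sum_{s=1}^{n-1}\frac{\sigma_s}{1-\beta_s\zeta},\qquad \sigma_0,\dots,\sigma_{n-1}>0,\quad 0<\beta_s<1.$$

This gives the ordering of the $t_l$, and letting $\zeta\uparrow1$ bounds their sum.

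The Toeplitz matrix $K$ has first column $(t_0,-t_1,\dots,-t_{N-1})$, so it maps nonnegative nondecreasing vectors to nonnegative vectors. Both $\mathbf 1$ and $K^{\mathsf T}\mathbf 1$ are nonnegative and nondecreasing. Finally, for $i>j$,

$$H_{ij}=-t_0t_{i-j}+\sum_{s=1}^jt_{i-j+s}t_s\le-t_0(t_{i-j}-t_{i-j+1})\le0,$$

and $H_{j+1,j}<0$. The matrices in the statement are therefore positive definite and irreducible, with nonpositive off-diagonal entries. Such matrices have entrywise positive inverses [20]. ∎

*Proof of Theorem 4.* i) Multiply the definition of $e$ by $K$, and use $e=K^{\mathsf T}p$ and (2). This gives

$$Hp+\operatorname{sat}(p)=(\Theta-y^\circ)K\mathbf 1+u^\circ\mathbf 1. \tag{12}$$

For any two vectors, $\operatorname{sat}(p)-\operatorname{sat}(\tilde p)=D(p-\tilde p)$ with $D$ diagonal and nonnegative. By Lemma 4, a nonzero nonnegative change of the right-hand side of (12) therefore increases every entry of $p$ strictly.

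Consequently each $p_j$ increases strictly with $\Theta$. It tends to infinity because $c_j>0$. Comparison with $\tilde p=0$ and $\tilde p=u^\circ\mathbf 1$ gives $0\le p\le u^\circ\mathbf 1$ at $\Theta=y^\circ$. So there is a $\Theta_0\ge y^\circ$ at which $p_0=u^\circ$. For $\Theta>\Theta_0$ we have $p>0$ and $u_0>u^\circ$.

Fix such a $\Theta$, and let $\Delta_j=p_j-p_{j+1}$, with $p_N=0$. Put $\tilde y=G(u-u^\circ\mathbf 1)$, so that $e=(\Theta-y^\circ)\mathbf 1-\tilde y$ and $\tilde y_0>0$. For $j\le N-2$, the Toeplitz structure gives

$$(K^{\mathsf T}\Delta)_j=e_j-e_{j+1}=\tilde y_{j+1}-\tilde y_j.$$

Applying $K$ and using $K\tilde y=u-u^\circ\mathbf 1$ yields

$$(H\Delta)_j+u_j-u_{j+1}=t_{j+1}\tilde y_0,\qquad j=0,\dots,N-2.$$

Here $u_j-u_{j+1}$ is a nonnegative multiple of $\Delta_j$. Move the terms containing $\Delta_{N-1}=p_{N-1}>0$ to the right-hand side. It remains nonnegative, and its first entry is positive. Lemma 4 gives $\Delta_j>0$ for all $j$.

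Thus $p_0>p_1>\dots>p_{N-1}>0$ for every $\Theta>\Theta_0$. Just above $\Theta_0$, all these entries are below $\mu$. They then cross $\mu$ one at a time, in the order $0,1,\dots,N-1$, and never return. This proves i).

ii) Write $\delta_L=\delta_L(f_0,0)$. The unique minimizing vector $(X_0,\dots,X_{L-1})$ is $(I+H_L)^{-1}K_L\mathbf 1$, where the subscript denotes the leading $L\times L$ block. By Lemma 4 it is positive.

Imposing $X_0=0$ would give the value $1+\delta_{L-1}$, so $\delta_L<1+\delta_{L-1}$. Deleting the last stage, whose cost is at least $X_{L-1}^2>0$, shows that $\delta_L>\delta_{L-1}$. Since $\delta_L-\delta_{L-1}=\cos^2\Psi_{L-1}$, no $\Psi_k$ is a multiple of $\pi/2$.

The same holds for each relaxation plant $\epsilon g$, $0<\epsilon\le1$. By (9), its angles are continuous in $\epsilon$ and satisfy $\Psi_k=\epsilon(g_0+\dots+g_k)+\mathcal O(\epsilon^3)$. They start in $(0,\pi/2)$ and therefore remain there. ∎
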